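# A Converse to the Loop-Gain Bound for a Message-passing Linear System Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether small loop gains are necessary for fast convergence of the message-passing algorithm that extends Gaussian Belief Propagation (BP) to non-symmetric linear systems. Zhang, Cai and Fu showed that they are sufficient. With gains attached to nodes, as in their work, the answer is no. With gains attached to edges, the answer is yes. For every generalised diagonally dominant matrix, the optimal loop gain $\lambda_e$ and the convergence rate $\bar\lambda$ for the least favourable signs satisfy $\bar\lambda\le\lambda_e\le 2\bar\lambda/(1+\bar\lambda^2)$, whatever the size and topology of the network. Both inequalities are sharp. As a consequence, on every attractive Gaussian model, the conjugate gradient method preconditioned by a suitable forest converges at least as fast as Gaussian BP.

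## I. Introduction

Many estimation and control problems on networks lead to a sparse linear system $Ax=b$ in which each node knows one equation and needs one unknown. For symmetric positive definite $A$, Gaussian BP attempts to solve the system by exchanging messages between neighbours. Its convergence was proved under diagonal dominance in [2] and under generalised diagonal dominance in [3]. The algorithm and the latter guarantee were extended to non-symmetric matrices in [4], [5].

The standard bound on the convergence rate is the spectral radius $\rho$ of the absolute Jacobi matrix; see [6], [7] for the symmetric case. Zhang, Cai and Fu [1] proved this bound for general $A$ and then refined it. They assign to each node a *gain*, which measures the diagonal dominance of its row, and bound the rate by the largest geometric mean $\lambda_\star$ of the gains around a loop. Thus the algorithm can be fast even when $\rho$ is close to one, provided that every loop has small gain.

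This suggests the opposite question: *if the algorithm is fast, must the loops have small gain?* The answer is not evident. The error is a sum over exponentially many paths, whereas a loop gain is a product along a single path. To our knowledge, no converse has been considered. The exact descriptions of the error dynamics in [8], [9], and the recursive bound in [1, Theorem 1], are expressed through the messages or their limits. The recent analysis in [10] concerns the fixed points of the variance messages. The hitting-time estimates of Virág [11] involve walk sums of the relevant kind, but bound them from above.

We answer the question for all generalised diagonally dominant matrices. The contributions are as follows.

- The bound $\lambda_\star$ has no converse. Even with the best diagonal scaling, it can be arbitrarily close to one while the rate is arbitrarily close to zero (Example 1). Attaching the gains to edges gives a bound $\lambda_e$ which is never larger (Theorem 1).
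- Our main result (Theorem 2) is that $\lambda_e$ has a sharp converse:
$$\frac{\lambda_e}{1+\sqrt{1-\lambda_e^2}}\le\bar\lambda\le\lambda_e .$$
The left side is the rate obtained by Chebyshev acceleration of a symmetric iteration with rate $\lambda_e$. No symmetry of $A$ is assumed.
- We determine exactly when $\lambda_e<\rho$, for irreducible matrices (Theorem 3).
- Every generalised diagonally dominant matrix has a forest splitting with rate at most $2\bar\lambda/(1+\bar\lambda^2)$. For symmetric $A$, the corresponding preconditioned conjugate gradient method has rate at most $\bar\lambda$ (Corollary 1).

Section II states the problem, and Section III recalls the algorithm. Section IV proves the upper bound on the rate. Section V proves the converse and its consequences. Examples follow in Section VI and conclusions in Section VII.

## II. Problem Formulation

Let $A\in\mathbb R^{n\times n}$ have positive diagonal entries. Define $\bar R=\{r_{ij}\}$ by $r_{ii}=0$ and $r_{ij}=|a_{ij}|/a_{ii}$ for $j\ne i$, and let $\rho$ be its spectral radius. Inequalities between vectors or matrices are entrywise.

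The induced graph $G=\{V,E\}$ contains both $(i,j)$ and $(j,i)$ whenever $i\ne j$ and at least one of $a_{ij},a_{ji}$ is non-zero. The set of neighbours of $i$ is $N_i$.

**Definition 1.** The matrix $A$ is *generalised diagonally dominant* if $\bar Rd<d$ for some vector $d>0$. Equivalently, $\rho<1$.

Throughout, $A$ is generalised diagonally dominant and $x^\star=A^{-1}b$. We also assume that $G$ is connected and contains a cycle, since on a tree the algorithm terminates.

A path $p=(i_0,\dots,i_k)$, of length $|p|=k$, is *non-reversal* if $i_{m+1}\ne i_{m-1}$ for $0<m<k$. Such a path of positive length is a *loop* if also $i_k=i_0$ and $i_{k-1}\ne i_1$. Every cycle is a loop, but a loop may revisit nodes. A loop which repeats a directed edge splits into two shorter loops, so the maxima below are attained within a fixed finite set of loops.

**Definition 2** (Node gains [1])**.** For $d>0$, let $\varrho_i=\sum_j r_{ij}d_j/d_i$. The scaling $d$ is *weakly dominant* if $\varrho_i\varrho_j<1$ for all $(i,j)\in E$. In this case, set
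$$\lambda_\star(d)=\max_{\text{loops }(i_0,\dots,i_k)}(\varrho_{i_1}\cdots\varrho_{i_k})^{1/k}.$$

In [1], the maximum is over closed non-reversal paths which meet their base node only at the two ends. Every loop is a concatenation of such paths, so the number above is at most the one in [1]. All our comparisons hold with either convention.

**Definition 3** (Edge gains)**.** Numbers $\gamma_{ij}=\gamma_{ji}\in(0,1)$, $(i,j)\in E$, are *admissible gains* if, for some $d>0$,
$$\sum_{j\in N_i}\frac{r_{ij}d_j}{\gamma_{ij}}\le d_i\qquad\text{for all }i\in V. \tag{1}$$
The gain $g(p)$ of a path is the product of the gains of its edges. Define
$$\lambda(\gamma)=\max_{\text{loops }p}g(p)^{1/|p|},\qquad \lambda_e=\inf_{\gamma\text{ admissible}}\lambda(\gamma).$$

Condition (1) says that non-strict dominance survives when the two entries on each edge are divided by the gain of that edge. The problem is to decide whether $\inf_d\lambda_\star(d)$, or $\lambda_e$, can be bounded away from one in terms of the convergence rate alone.

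## III. Distributed Solver and Its Worst-Case Rate

The algorithm studied in [1] can be written as follows.

**Algorithm 1.** Set $a^{(0)}_{i\to j}=a_{ii}$ and $b^{(0)}_{i\to j}=b_i$. For $k\ge1$, node $i$ sends to each $j\in N_i$
$$a^{(k)}_{i\to j}=a_{ii}-\sum_{v\in N_i\setminus j}\frac{a_{iv}a_{vi}}{a^{(k-1)}_{v\to i}},\qquad b^{(k)}_{i\to j}=b_i-\sum_{v\in N_i\setminus j}\frac{a_{iv}b^{(k-1)}_{v\to i}}{a^{(k-1)}_{v\to i}}.$$
Its estimate is $x_i^{(k)}=b_i^{(k)}/a_i^{(k)}$, where $a_i^{(k)}$ and $b_i^{(k)}$ are the same expressions with the sums taken over all of $N_i$.

The asymptotic convergence rate is $\lambda_\infty=\limsup_k\|x^{(k)}-x^\star\|^{1/k}$.

We use the unwrapped tree of [1], [2], extended to infinite depth. For $v\in V$, the nodes of $T_v$ are the non-reversal paths starting at $v$, and each is joined to its extensions by one edge. The root is denoted by $o$ and the depth of $y$ by $|y|$. The *label* of a tree node is the last node of its path. A node $y$ with label $i$ has exactly one neighbour $y_j$ with label $j$ for each $j\in N_i$. For functions on $T_v$, put
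$$(\mathcal Rf)(y)=\sum_{j\in N_i}r_{ij}f(y_j).$$

The weight of a walk in $T_v$, which may reverse, is the product of the $r_{ij}$ over its steps. Let $\ell_k(v)$ be the total weight of the walks from $o$ which end on their first visit to depth $k$. Define
$$\bar\lambda=\limsup_{k\to\infty}\ \max_v\ell_k(v)^{1/k}.$$

The following walk-sum facts are standard in the symmetric case [3].

**Lemma 1.**

(a) Algorithm 1 is well defined and $\lambda_\infty\le\bar\lambda$. Equality holds if $a_{ij}\le0$ for all $i\ne j$ and $x^\star>0$.

(b) Let $\varepsilon>0$ satisfy $e^\varepsilon\bar\lambda<1$, and let $f_\varepsilon(y)=e^{\varepsilon|y|}$. Then
$$C_\varepsilon:=\max_v\sum_{m\ge0}(\mathcal R^mf_\varepsilon)(o)<\infty,$$
where the sum is evaluated on $T_v$.

*Proof.* Copy the $i$-th equation of $Ax=b$ to every node of $T_v$ with label $i$ and depth at most $k$. Set the unknowns at depth $k+1$ to zero. After scaling by the vector in Definition 1, this finite system is strictly diagonally dominant. Elimination from the leaves therefore has positive pivots. These pivots and the corresponding right-hand sides are the messages of Algorithm 1, so the value at the root is $x_v^{(k)}$.

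The copy of $x^\star$ satisfies the same equations with its own values at depth $k+1$. Hence the difference $\delta$ of the two solutions satisfies $\delta(o)=x_v^\star-x_v^{(k)}$ and, for $y$ with label $i$,
$$\delta(y)=-\sum_{j\in N_i}\frac{a_{ij}}{a_{ii}}\delta(y_j)\quad(|y|\le k),\qquad \delta(y)=x_i^\star\quad(|y|=k+1). \tag{2}$$

Walks from a tree node correspond bijectively to walks in $G$ from its label. Their total weight is thus at most $K=\|(I-\bar R)^{-1}\|_\infty$. Iterating (2) expresses $\delta(o)$ as an absolutely convergent sum over the walks counted by $\ell_{k+1}(v)$. This gives $|\delta(o)|\le\ell_{k+1}(v)\|x^\star\|_\infty$. Under the sign conditions in (a), it also gives $\delta(o)\ge\ell_{k+1}(v)\min_ix_i^\star$. This proves (a).

For (b), split a walk ending at depth $k$ at its first visit to that depth. The sum is then at most $K\sum_ke^{\varepsilon k}\ell_k(v)$, which is finite. ∎

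**Remark 1.** By Lemma 1, $\bar\lambda$ is the largest rate over all right-hand sides and all signs of the off-diagonal entries. Gains depend only on the moduli of the entries, so $\bar\lambda$ is the rate with which they should be compared. If the off-diagonal entries are non-positive, as in attractive Gaussian models, then $\bar\lambda$ is the actual rate for every $b>0$.

## IV. Convergence Analysis with Edge Gains

### A. Potentials

We need the usual description of a maximum cycle mean by potentials.

**Lemma 2.** For $\theta>0$, we have $\lambda(\gamma)\le\theta$ if and only if there are numbers $q_{ij}>0$, $(i,j)\in E$, such that
$$\gamma_{ij}q_{jl}\le\theta q_{ij}\qquad\text{for all }l\in N_j\setminus i. \tag{3}$$
In this case, $g(p)\theta^{-|p|}$ is bounded over all non-reversal paths.

*Proof.* Multiplying (3) around a loop gives $\lambda(\gamma)\le\theta$.

Conversely, suppose $\lambda(\gamma)\le\theta$. Let $q_{ij}$ be the supremum of $g(p)\theta^{-|p|}$ over the non-reversal paths with first edge $(i,j)$. If a path repeats a directed edge, we can delete a loop from it without changing its first edge or decreasing this quantity. Hence $q_{ij}$ is finite. Prefixing $(i,j)$ to a path which starts with $(j,l)$ gives (3). ∎

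### B. Upper Bound on the Rate

The next result uses the device of following a maximising neighbour, familiar from Brualdi's theorem [12] and from network small-gain arguments [13]. Write $\|x\|_d=\max_i|x_i|/d_i$.

**Theorem 1.** If $\gamma$ is admissible with scaling $d$, then
$$\frac{|x_v^{(k)}-x_v^\star|}{d_v}\le\|x^\star\|_d\max_pg(p), \tag{4}$$
where $p$ ranges over the non-reversal paths of length $k+1$ from $v$. Moreover,
$$\bar\lambda\le\lambda_e\le\inf_d\lambda_\star(d)\le\rho, \tag{5}$$
with the infimum taken over weakly dominant scalings.

*Proof.* For $y$ with label $i$, put $w(y)=|\delta(y)|/d_i$. By (1) and (2),
$$w(y)\le\max_{j\in N_i}\gamma_{ij}w(y_j)\qquad(|y|\le k).$$
If $w(o)>0$, start at $o$ and move repeatedly to a maximising neighbour. Since all gains are less than one, $w$ increases strictly. The path therefore never reverses, and it reaches depth $k+1$. This proves (4).

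Apply (4) to the matrix with off-diagonal entries $-|a_{ij}|$ and to a positive $x^\star$. Lemmas 1 and 2 give $\bar\lambda\le\lambda(\gamma)$, and hence $\bar\lambda\le\lambda_e$.

Next, let $d$ be weakly dominant. For small $\xi>0$, put
$$\varrho_i'=\varrho_i+\xi,\qquad\gamma_{ij}=\sqrt{\varrho_i'\varrho_j'}<1,\qquad d_i'=d_i\sqrt{\varrho_i'}.$$
Then $\sum_jr_{ij}d_j'/\gamma_{ij}=\varrho_id_i/\sqrt{\varrho_i'}\le d_i'$, so $\gamma$ is admissible. The gain of a loop is the product of its $\varrho_i'$. Letting $\xi\to0$ gives $\lambda_e\le\lambda_\star(d)$.

Finally, for $\rho<\theta<1$, the scaling $d=(\theta I-\bar R)^{-1}\mathbf 1$ has all $\varrho_i<\theta$. This proves the last inequality. ∎

## V. Converse to the Loop-Gain Bound

### A. Two-Sided Characterisation of the Rate

To prove a converse, we must construct gains knowing only that the error decays faster than $e^{-\varepsilon k}$. We give every edge the length $\varepsilon$. Each node may then shorten one of its edges, provided that it lengthens all its other edges by the same amount. This never shortens a loop, because a loop enters and leaves a node by different edges. An edge of final length $\phi$ will receive the gain $1/\cosh\phi$.

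**Definition 4.** A *switch* at node $i$, of size $t_i\ge0$, is a vector $(s_{ij})_{j\in N_i}$ such that $s_{i\sigma(i)}=-t_i$ for one neighbour $\sigma(i)$, and $s_{ij}=t_i$ for all other neighbours.

The next lemma provides an equilibrium in which each node has chosen the switch that is best for its own row. It is proved in the Appendix. The cap $M$ is needed for compactness, and the main step afterwards is to show that a large cap is never reached.

**Lemma 3.** Let $\varepsilon>0$ and $M\ge1$. There exist a vector $d>0$ and a switch at every node such that the numbers
$$\phi_{ij}=\varepsilon+s_{ij}+s_{ji},\qquad J_{ij}=r_{ij}d_j\sinh\phi_{ij},\qquad Q_i=e^{t_i}+\sum_{j\in N_i}r_{ij}d_j\cosh\phi_{ij}$$
have the following properties.

(a) $\phi_{ij}>0$ for all $(i,j)\in E$.

(b) $d_i=\min\{Q_i,Me^{-t_i}\}$ for all $i$.

(c) If $t_i>0$, then $J_{i\sigma(i)}=e^{t_i}+\sum_{j\ne\sigma(i)}J_{ij}$.

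(d) If $t_i=0$, then $J_{il}\le1+\sum_{j\ne l}J_{ij}$ for every $l\in N_i$.

We can now prove the main result.

**Theorem 2.** For every generalised diagonally dominant matrix $A$,
$$\bar\lambda\le\lambda_e\le\frac{2\bar\lambda}{1+\bar\lambda^2}. \tag{6}$$
Every pair $(\bar\lambda,\lambda_e)\in(0,1)^2$ which satisfies (6) is realised by some such matrix.

*Proof.* The first inequality is in Theorem 1, and the last statement is proved in Example 2. For the second inequality, fix $\varepsilon>0$ with $e^\varepsilon\bar\lambda<1$. Apply Lemma 3 with $M=2C_\varepsilon+1$.

*Step 1: Sign patterns.* A *pattern* at node $i$ is a pair $(\eta,\tau)\in\{-1,1\}^{N_i}\times\mathbb R$ of the following form.

- If $t_i>0$, there are two patterns. The first has $\tau=t_i$, $\eta_{\sigma(i)}=1$ and all other $\eta_j=-1$. The second is its negative.
- If $t_i=0$, then $\tau=0$ and at most one $\eta_j$ equals $-1$.

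In either case, any prescribed value of a single coordinate $\eta_j$ occurs in some pattern. Every pattern satisfies
$$\eta_js_{ij}=-\tau\quad\text{for all }j\in N_i, \tag{7}$$
$$e^{t_i}-\sum_{j\in N_i}\eta_jJ_{ij}\le2e^{-\tau}. \tag{8}$$
Equation (7) follows from Definition 4. For $t_i>0$, Lemma 3(c) shows that the left side of (8) is $0$ when $\tau=t_i$, and $2e^{t_i}$ when $\tau=-t_i$. For $t_i=0$, Lemma 3(a) and (d) give $\sum_j\eta_jJ_{ij}\ge-1$.

*Step 2: A test function on the unwrapped tree.* Fix $v\in V$. We assign to every node $y$ of $T_v$ a pattern $(\eta(y),\tau(y))$ of its label. At the root, choose one with $\tau(o)=t_v$. Then proceed outwards, giving each node a pattern whose sign on the edge to its parent is opposite to the parent's sign on that edge. Only one coordinate is prescribed each time, so this is possible. Thus, for $y$ with label $i$,
$$\eta_i(y_j)=-\eta_j(y)\qquad\text{for all }j\in N_i.$$

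Since $T_v$ is a tree, there is a height function $H$ with $H(o)=0$ and $H(y_j)-H(y)=\eta_j(y)$. It satisfies $H(y)\le|y|$. Define
$$\psi(y)=\varepsilon H(y)+\tau(y),\qquad h(y)=d_ie^{\psi(y)}.$$
By (7), we have $-\tau(y)=\eta_j(y)s_{ij}$ and $\tau(y_j)=\eta_j(y)s_{ji}$. Therefore
$$\psi(y_j)-\psi(y)=\eta_j(y)\phi_{ij}.$$
Using $e^{\pm\phi}=\cosh\phi\pm\sinh\phi$, then $Q_i\ge d_i$ and (8), we obtain
$$\begin{aligned}(\mathcal Rh)(y)&=e^{\psi(y)}\Big(Q_i-e^{t_i}+\sum_j\eta_j(y)J_{ij}\Big)\\&\ge e^{\psi(y)}\big(d_i-2e^{-\tau(y)}\big)\\&=h(y)-2e^{\varepsilon H(y)}.\end{aligned}$$
Lemma 3(b) also gives $h(y)\le Me^{\varepsilon H(y)}$. Since $H(y)\le|y|$, it follows that
$$h\le\mathcal Rh+2f_\varepsilon,\qquad h\le Mf_\varepsilon. \tag{9}$$

*Step 3: The cap is not reached.* The operator $\mathcal R$ preserves inequalities. Iterating (9) gives, for every $k\ge1$,
$$h(o)\le2\sum_{m=0}^{k-1}(\mathcal R^mf_\varepsilon)(o)+M(\mathcal R^kf_\varepsilon)(o).$$
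By Lemma 1(b), the last term tends to zero. Hence
$$d_ve^{t_v}=h(o)\le2C_\varepsilon<M.$$
The node $v$ was arbitrary, so Lemma 3(b) forces $d_i=Q_i$ for all $i$. In particular,
$$\sum_{j\in N_i}r_{ij}d_j\cosh\phi_{ij}<d_i. \tag{10}$$

*Step 4: The gains.* Put $\gamma_{ij}=1/\cosh\phi_{ij}$. These numbers are symmetric, and they lie in $(0,1)$ by Lemma 3(a). By (10), they are admissible.

A switch satisfies $s_{ij}+s_{il}\ge0$ whenever $j\ne l$. For a loop $(i_0,\dots,i_k)$, with indices taken modulo $k$, we thus have
$$\sum_{m=1}^k\phi_{i_{m-1}i_m}=k\varepsilon+\sum_{m=1}^k\big(s_{i_mi_{m-1}}+s_{i_mi_{m+1}}\big)\ge k\varepsilon.$$
The function $\log\cosh$ is convex and increasing on $[0,\infty)$. By Jensen's inequality, the gain of the loop is at most $(\cosh\varepsilon)^{-k}$. Hence $\lambda_e\le1/\cosh\varepsilon$.

Let $\varepsilon$ increase to $-\log\bar\lambda$, or to infinity if $\bar\lambda=0$. This gives (6). ∎

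**Remark 2.** Theorem 2 implies
$$\tfrac12\lambda_e\le\bar\lambda\le\lambda_e,\qquad 1-\lambda_e\le1-\bar\lambda\le\sqrt{2(1-\lambda_e)}.$$
So $\lambda_e$ determines a small rate within a factor of two, and a small gap $1-\bar\lambda$ up to a square root. By Lemma 2, $\lambda_e$ is the infimum of $\theta$ subject to (1), (3) and $\gamma_{ij}=\gamma_{ji}<1$. This problem has polynomial size and is convex in the logarithms of $\theta,\gamma,d,q$.

**Remark 3.** Two classical ideas lie behind the proof. The two patterns at a switch imitate the two orientations of one of Thurston's train tracks [14]. For symmetric matrices, (10) is a discrete form of the hypothesis from which Agmon's method derives exponential decay [15], [16]. Here we go in the opposite direction, from decay to the lengths $\phi$. The optimal Hardy weights of [17] are a related construction. The additional requirements in our setting are that the lengths be defined on $G$ itself and that every loop be long.

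### B. Consequences

We first determine when loop gains can improve on the spectral radius.

**Theorem 3.** Suppose $\bar R$ is irreducible, with positive vectors $u,v$ satisfying $\bar Ru=\rho u$ and $v^T\bar R=\rho v^T$. Put $f_{ij}=v_ir_{ij}u_j$. Then $\lambda_e=\rho$ if and only if
$$f_{ij}+f_{ji}\le\rho u_iv_i\qquad\text{for all }(i,j)\in E. \tag{11}$$
In this case, $\inf_d\lambda_\star(d)=\rho$ and $\bar\lambda\ge\rho/(1+\sqrt{1-\rho^2})$.

*Proof.* Put $\bar f_{ij}=f_{ij}+f_{ji}$. We have
$$\sum_jf_{ij}=\sum_jf_{ji}=\rho u_iv_i. \tag{12}$$
Thus (11) says that no edge carries more than half of the total $\bar f$ at either of its ends.

Suppose (11) holds. Then every node has at least two neighbours. Let $\gamma$ be admissible with scaling $d$, put $\theta=\lambda(\gamma)$, and take $q$ from Lemma 2. By (3) and the symmetry of $\bar f$,
$$\sum_{(i,j)\in E}\bar f_{ij}\log\frac\theta{\gamma_{ij}}\ge\sum_i\sum_{j\in N_i}\bar f_{ij}\Big(\max_{l\in N_i\setminus j}\log q_{il}-\log q_{ij}\Big).$$
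For fixed $i$, let $\Delta\ge0$ be the difference between the two largest values of $\log q_{ij}$. The bracket equals $-\Delta$ for one $j$ and is at least $\Delta$ for the others. By (11), each inner sum is non-negative. As $\gamma$ is symmetric, we get
$$\sum_{(i,j)\in E}f_{ij}\log(\theta/\gamma_{ij})\ge0. \tag{13}$$

With $w_i=d_i/u_i$, condition (1) reads
$$\sum_j\frac{f_{ij}}{\rho u_iv_i}\cdot\frac{\rho w_j}{\gamma_{ij}w_i}\le1.$$
Jensen's inequality gives $\sum_jf_{ij}\log\big(\rho w_j/(\gamma_{ij}w_i)\big)\le0$. On summing over $i$, the terms in $w$ cancel by (12), leaving $\sum f_{ij}\log(\rho/\gamma_{ij})\le0$. Together with (13), this gives $\theta\ge\rho$. Hence $\lambda_e=\rho$, and the final assertions follow from (5) and (6).

Now suppose (11) fails at $(i,j)$. For $t\ge0$, let $\gamma^{(t)}$ equal $\rho e^t$ on this edge, $\rho e^{-t}$ on the other edges at $i$, and $\rho$ elsewhere. Each passage of a loop through $i$ uses two different edges, so $\lambda(\gamma^{(t)})\le\rho$.

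Let $\beta(t)$ be the Perron root of the matrix obtained by dividing the entries of $\bar R$ by these gains. It is a simple eigenvalue, with $\beta(0)=1$ and
$$\beta'(0)=\frac{\sum_{l\ne j}\bar f_{il}-\bar f_{ij}}{\rho\,v^Tu}<0.$$
For small $t>0$, the gains $\beta(t)\gamma^{(t)}$ lie in $(0,1)$ and satisfy (1) with the corresponding Perron vector. Thus $\lambda_e\le\beta(t)\rho<\rho$. ∎

The converse also allows a comparison with tree-based solvers. For a forest $F$ in $G$, let $A_F$ retain the diagonal of $A$ and the entries on the edges of $F$. A system with matrix $A_F$ can be solved in $O(n)$ operations. The iteration
$$x\leftarrow x+A_F^{-1}(b-Ax)$$
and its conjugate gradient acceleration are the embedded-tree methods of [18]. Their convergence for walk-summable models was analysed in [19].

**Corollary 1.** There is a forest $F$ in $G$ such that the spectral radius of $I-A_F^{-1}A$ is at most $\lambda_e$, and hence at most $2\bar\lambda/(1+\bar\lambda^2)$. If $A$ is symmetric, the conjugate gradient iterates $\hat x^{(k)}$ with preconditioner $A_F$ satisfy
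$$\|\hat x^{(k)}-x^\star\|_A\le2\bar\lambda^k\,\|\hat x^{(0)}-x^\star\|_A\qquad(k\ge1), \tag{14}$$
where $\|x\|_A^2=x^TAx$.

*Proof.* Let $\gamma$ be admissible with scaling $d$, and put $\theta=\lambda(\gamma)$. Let $F$ consist of the edges with $\gamma_{ij}>\theta$. A cycle in $F$ would contradict the definition of $\theta$, so $F$ is a forest.

Write $\bar R=\bar R_F+\bar R'$, where $\bar R_F$ contains the entries on $F$. By (1),
$$\bar R_Fd+\theta^{-1}\bar R'd\le d.$$
Since $(I-\bar R_F)^{-1}\ge0$, this gives $(I-\bar R_F)^{-1}\bar R'd\le\theta d$. The Neumann series shows that, entrywise,
$$|I-A_F^{-1}A|\le(I-\bar R_F)^{-1}\bar R'.$$
So the spectral radius of $I-A_F^{-1}A$ is at most $\theta$. There are finitely many forests, and therefore one of them achieves the bound $\lambda_e$.

If $A$ is symmetric, then $A$ and $A_F$ are positive definite, because both are symmetric and generalised diagonally dominant. The ratio $\kappa$ of the extreme eigenvalues of $A_F^{-1}A$ satisfies
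$$\kappa\le\frac{1+\lambda_e}{1-\lambda_e}\le\Big(\frac{1+\bar\lambda}{1-\bar\lambda}\Big)^2.$$
After $k$ conjugate gradient steps, the error in $\|\cdot\|_A$ is at most $2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^k$ times the initial error [20]. This gives (14). ∎

**Remark 4.** For an attractive Gaussian model, $\bar\lambda$ in (14) is the rate of Gaussian BP itself. The proof obtains a forest by thresholding a nearly optimal solution of the convex problem in Remark 2. Once the forest is known, both methods take $O(|E|)$ operations per iteration. The comparison concerns iterations rather than communication rounds, since a forest solve is not a one-round operation.

## VI. Illustrating Examples

### A. Example 1: Node Gains Have No Converse

Let $n\ge4$ be even and $0<\xi<\theta<1$. Consider the symmetric matrix on an $n$-cycle with
$$a_{ii}=1,\qquad a_{i,i+1}=-\theta/2\quad(1\le i<n),\qquad a_{1n}=-\xi/2.$$
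Give the edge $(1,n)$ the gain $\xi$, and all other edges the gain $\theta$. Then (1) holds with $d=\mathbf 1$, so
$$\bar\lambda\le\lambda_e\le\xi^{1/n}.$$

Now let $d$ be any weakly dominant scaling, and put $P=\varrho_2\cdots\varrho_{n-1}$. Pairing adjacent nodes shows that $P<1$. For $1<i<n$, the arithmetic–geometric mean inequality gives $\varrho_i\ge\theta\sqrt{d_{i-1}d_{i+1}}/d_i$. Multiplying these bounds, and dropping the weak edge from rows $1$ and $n$, we get
$$P^2\ge\theta^{2n-4}\frac{d_1d_n}{d_2d_{n-1}},\qquad\varrho_1\varrho_n\ge\frac{\theta^2}4\,\frac{d_2d_{n-1}}{d_1d_n}.$$
Hence $\lambda_\star(d)^n=\varrho_1\varrho_nP\ge\varrho_1\varrho_nP^2\ge\theta^{2n}/4$, and
$$\inf_d\lambda_\star(d)\ge4^{-1/n}\theta^2.$$

Take $\theta$ close to one and $n$ large, and then take $\xi$ small. Both $\inf_d\lambda_\star(d)$ and $\rho$ are then arbitrarily close to one, while $\bar\lambda$ is arbitrarily close to zero.

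### B. Example 2: Sharpness of Theorem 2

Fix $\theta\in(0,1)$ and a cycle with at least three nodes. With indices taken cyclically, let
$$a_{ii}=1,\qquad a_{i,i+1}=-\alpha,\qquad a_{i,i-1}=-\beta,$$
where $\alpha\ge\beta\ge0$ and $\alpha+\beta=\theta$. Condition (11) holds with $u=v=\mathbf 1$, so $\lambda_e=\rho=\theta$.

The unwrapped tree is $\mathbb Z$. We have $\ell_k=f(0)$, where $f(\pm k)=1$ and $f(m)=\alpha f(m+1)+\beta f(m-1)$ for $|m|<k$. Put
$$\mu=\frac{2\alpha}{1+\sqrt{1-4\alpha\beta}},\qquad\nu=\frac\beta\alpha\mu.$$
Then $0\le\nu\le\mu<1$. For $\beta>0$, the recurrence has the solutions $\mu^{-m}$ and $\nu^m$. The boundary conditions give
$$\ell_k=\frac{\mu^k+\nu^k}{1+\mu^k\nu^k},$$
and this formula also holds for $\beta=0$. Thus $\bar\lambda=\mu$.

As $\beta$ goes from $0$ to $\theta/2$, the rate moves continuously from $\theta$ to $\theta/(1+\sqrt{1-\theta^2})$. It therefore takes every value permitted by (6). The directed cycle attains the first inequality in (6), and the symmetric cycle attains the second.

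### C. Example 3: A Three-Node System

The first example in [1] is
$$A=\begin{bmatrix}1&-0.72&-0.6\\-0.1&1&-0.375\\-0.7&-0.5&1\end{bmatrix},$$
for which $\rho\approx0.9535$. Put $\omega_{ij}=1/\gamma_{ij}>1$ and $\Pi=\omega_{12}\omega_{13}\omega_{23}$. The gains are admissible exactly when the matrix $\{r_{ij}\omega_{ij}\}$ has spectral radius at most one, that is, when
$$0.072\,\omega_{12}^2+0.42\,\omega_{13}^2+0.1875\,\omega_{23}^2+0.219\,\Pi\le1.$$
This forces $\Pi<1.47$, so the first term is smaller than each of the next two. For fixed $\Pi$, the left side therefore decreases when a factor is moved from $\omega_{13}$ or $\omega_{23}$ to $\omega_{12}$. The supremum of $\Pi$ thus solves $0.072\,\Pi^2+0.219\,\Pi=0.3925$.

We obtain $\lambda_e=\Pi^{-1/3}\approx0.9245$. Theorem 2 places the rate between $0.669$ and $0.925$.

## VII. Conclusions

Small loop gains are both sufficient and necessary for a fast worst-case rate of the message-passing solver, provided that the gains are attached to edges. Theorem 2 gives the exact range of the rate for each positive value of the optimal loop gain. It also shows that a fast rate always comes with a forest which is a good preconditioner.

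The lower bound concerns the least favourable signs, and we make no such claim for a particular matrix in which walks cancel. We also do not know whether the bound $2\bar\lambda/(1+\bar\lambda^2)$, which is sharp for loop gains, is sharp for forest splittings.

## Appendix

*Proof of Lemma 3.* We apply Brouwer's fixed-point theorem to a best-response map, as in the usual existence proof for Nash equilibria.

Let $c(z)=\cosh(\max\{z,0\})$. This function is convex, non-decreasing and continuously differentiable. Put $L=M(1+e^\varepsilon\|\bar R\|_\infty)$. Let $\mathcal K$ be the set of $(\log d,s)\in\mathbb R^V\times\mathbb R^E$ such that
$$\log d_i\ge\log(M/L),\qquad\log d_i+|s_{ij}|\le\log M\qquad\text{for all }(i,j)\in E.$$
This set is non-empty, compact and convex. The rows of $s$ are not required to be switches.

Given a point of $\mathcal K$, define the cost of a switch $z$ at node $i$ by
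$$\Phi_i(z)=e^{\|z\|_\infty}+\sum_{j\in N_i}r_{ij}d_j\,c(\varepsilon+z_j+s_{ji}).$$
Since $d_je^{|s_{ji}|}\le M$, we have $\Phi_i(0)\le L$. The minimum over switches is therefore attained, and every minimiser lies in the compact set of switches of size at most $\log L$.

The minimiser is unique. If $|N_i|=1$, the switches form a half-line, on which $\Phi_i$ is strictly convex. Otherwise, any two switches lie on a curve of the form
$$z_l=-t,\qquad z_m=t,\qquad z_j=|t|\quad(j\ne l,m),\qquad t\in\mathbb R,$$
for some distinct $l,m\in N_i$. Every point of this curve is a switch. Along it, $e^{|t|}$ is strictly convex, and the remaining terms are convex because $c$ is convex and non-decreasing. So there cannot be two minimisers.

Denote the minimiser by $s_i'$ and its size by $t_i'$. By uniqueness and compactness, it depends continuously on the point of $\mathcal K$. Set
$$d_i'=\min\{\Phi_i(s_i'),\,Me^{-t_i'}\}.$$
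Since $1\le e^{t_i'}\le\Phi_i(s_i')\le L$ and $M\le L$, we have $d_i'\ge M/L$ and $d_i'e^{t_i'}\le M$. Thus $(\log d,s)\mapsto(\log d',s')$ maps $\mathcal K$ continuously into itself, and it has a fixed point. At this point, each row $s_i$ is a switch which minimises $\Phi_i$.

Put $\tilde J_{ij}=r_{ij}d_j\,c'(\phi_{ij})\ge0$. If $t_i>0$, the derivative of $\Phi_i$ with respect to the size, with $\sigma(i)$ fixed, vanishes. This gives
$$e^{t_i}+\sum_{j\ne\sigma(i)}\tilde J_{ij}-\tilde J_{i\sigma(i)}=0. \tag{15}$$
If $t_i=0$, the right derivative is non-negative for every choice $l$ of the selected neighbour. This gives
$$1+\sum_{j\ne l}\tilde J_{ij}-\tilde J_{il}\ge0. \tag{16}$$

It remains to prove (a). If $s_{ij}\ge0$ and $s_{ji}\ge0$, then $\phi_{ij}\ge\varepsilon>0$. Otherwise we may assume $s_{ij}<0$, so that $t_i>0$ and $j=\sigma(i)$. By (15), $\tilde J_{ij}>0$. Since $c'$ vanishes on $(-\infty,0]$, it follows that $\phi_{ij}>0$.

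Consequently, $c(\phi_{ij})=\cosh\phi_{ij}$ and $\tilde J_{ij}=J_{ij}$ on every edge, and $\Phi_i(s_i)=Q_i$. The fixed-point equation for $d$ is now (b), while (15) and (16) are (c) and (d). ∎
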